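# THE MINIMAL CONE FOR MATRICES WHICH ARE SEMI-DEFINITE ON SEVERAL SUBSPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a real symmetric $m\times m$ matrix be constrained to be negative semi-definite on $p$ given subspaces and positive semi-definite on $q$ others. We give explicit formulae for the minimal cone of these constraints when $\min(p,q)\le 1$ and when $p=q=2$. For every other fixed pair $(p,q)$ we show that each spectrahedral cone is linearly isomorphic to such a feasible set, and that testing Slater's condition for rational data is polynomially equivalent to testing strict feasibility of a general linear matrix inequality. For these pairs, an exact description of the minimal cone requires, in the worst case over rational data, roots of polynomials of degree $2^{\Theta(m^2)}$, even if radicals are free. For $p=q=2$ the corresponding degree is $\Theta(m)$.

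*Mathematics subject classification*: primary 90 C 22; secondary 90 C 25, 15 A 22.

*Keywords*: minimal cone, facial reduction, Slater's condition, symmetric matrices, matrix pencils, algebraic degree.

## 1. Introduction

Borwein and Wolkowicz (1981a) characterized optimality for the abstract convex program, with no constraint qualification, by replacing the ordering cone $S$ with the minimal cone $S^f$. To use their conditions one has to know $S^f$. In general it is found by the iteration of Borwein and Wolkowicz (1981b), which solves an auxiliary problem at each step. In the closing application of their first paper, however, a matrix is required to be negative semi-definite on a single subspace, and $S^f$ is given by a formula, their (7.7). Related approximation problems appear in Wolkowicz (1981).

In this paper we determine how far that formula can be extended. We allow $p$ negative and $q$ positive conditions. When $\min(p,q)\le1$, sums and intersections of the subspaces suffice. When $p=q=2$, the minimal cone is given by the Jordan chains of matrix pencils built from the subspaces, see Theorem 3.1. Our main result, Theorem 6.1, shows that the list ends there. Five subspaces already encode every linear matrix inequality. Moreover, for a constant $c>0$ and all large $m$, there are five rational subspaces of $\mathbf R^m$ whose minimal cone cannot be obtained by arithmetic, radicals and any finite number of eigenvalue problems of order less than $2^{cm^2}$. The exponent is best possible apart from the value of $c$.

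The closest earlier lower bounds concern other classes of constraints. Nie, Ranestad and Sturmfels (2010) studied the algebraic degree of the solution of a semi-definite program with generic coefficients. Scheiderer (2016) found rational linear matrix inequalities with real but no rational solutions. Neither result restricts the constraints to a bounded number of subspaces, which are specified by only $O(m^2)$ numbers. The step from four subspaces to five is familiar in representation theory, see Gelfand and Ponomarev (1972) and Brenner (1967). It suggested our results, although the proofs do not use those papers. The use of Galois groups to exclude formulae for optima follows Bajaj (1988). Other borrowed ideas are credited where they occur.

Section two contains the definitions and two facts about Galois groups. Section three treats four subspaces. In section four we reduce linear matrix inequalities to five subspaces, and in section five we construct a minimal cone of high degree. Section six assembles the classification.

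## 2. Preliminaries

We write psd and nsd for positive and negative semi-definite, and $x\succeq0$ when $x$ is psd. Range and null space are denoted by $\mathcal R$ and $\mathcal N$, and $x[v]=v^txv$. Symmetric matrices carry the trace inner product.

A *configuration of type* $(p,q)$ is a list of subspaces $L_1,\dots,L_{p+q}$ of $\mathbf R^m$. It is *rational* if each subspace is given by a rational basis. Put $\varepsilon_j=-1$ for $j\le p$ and $\varepsilon_j=1$ for $j>p$. The feasible set is

$$F=\{x=x^t:\ \varepsilon_jx[v]\ge0\ \text{ for all } j \text{ and all } v\in L_j\}.\tag{2.1}$$

Let the columns of $D_j$ be a basis of $L_j$. Then $F=g^{-1}(-S)$, where $g(x)=(-\varepsilon_jD_j^txD_j)_j$ and $S$ is a product of psd cones. Define

$$N_j=\{v\in L_j:\ x[v]=0\ \text{ for all }x\in F\}.\tag{2.2}$$

This is a subspace, since the zero set of a semi-definite form is one. If $\hat x$ is the sum of finitely many members of $F$ which span $F-F$, then the zero set of $\hat x$ on $L_j$ is exactly $N_j$. Faces of the psd cone are determined by null spaces, so the smallest face of $S$ containing $-g(F)$ is

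$$S^f=\prod_j\{y\succeq0:\ \mathcal N(y)\supset D_j^{-1}(N_j)\}.\tag{2.3}$$

Thus finding $S^f$ means finding the $N_j$. Slater's condition holds exactly when they all vanish.

Once the $N_j$ are known, Corollary 4.3 of Borwein and Wolkowicz (1981a) becomes explicit. For example, $a\in F$ is the point of $F$ nearest to $b$ if and only if

$$a-b-\sum_j\varepsilon_js_j\in\operatorname{span}\{uv^t+vu^t:\ u\in N_j,\ v\in L_j,\ 1\le j\le p+q\}$$

for some psd $s_j$ with $\mathcal R(s_j)\subset L_j$ and $\operatorname{tr}s_ja=0$.

Replacing $x$ by $-x$ interchanges $p$ and $q$. Adding zero subspaces, or enlarging the ambient space, does not alter the existing $N_j$.

PROPOSITION 2.1. *If $q=0$ then every $N_j$ is $0$. If $q=1$ and $L=L_{p+1}$, then*

$$N_j=L_j\cap L\quad(j\le p),\qquad N_{p+1}=\sum_{j\le p}(L_j\cap L).\tag{2.4}$$

PROOF. For $q=0$ take $x=-I$. For $q=1$, the right sides of (2.4) are clearly contained in the left sides. Let $P$ and $P'$ be the orthogonal projections with null spaces $L$ and $\sum(L_j\cap L)$ respectively. Both annihilate $L_j\cap L$, and $P$ induces a positive definite form on $L_j/(L_j\cap L)$. For small $\epsilon>0$ the matrix $\epsilon P'-P$ is therefore feasible and has exactly the stated zero sets. ∎

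We measure the difficulty of the other cases in two ways. The first is algebraic.

DEFINITION 2.1. (a) $\mathbf Q_d$ is the smallest subfield of $\mathbf C$ which is closed under taking radicals of every order and roots of polynomials of degree at most $d$.

(b) A real subspace is *defined over* a field if it is spanned by vectors with entries in that field.

(c) $\delta_{p,q}(m)$ is the least $d\ge1$ such that all the $N_j$ are defined over $\mathbf Q_d$, for every rational configuration of type $(p,q)$ in $\mathbf R^m$.

Any number obtained from rational data by arithmetic, radicals and eigenvalues of matrices of order at most $d$ lies in $\mathbf Q_d$. Preimages under rational linear maps preserve the property in (b).

Say that an algebraic number *involves* the alternating group $\mathrm{Alt}_d$ if this group is a quotient of a subgroup of the Galois group of its minimal polynomial. By Osada (1987), $z^d-z-1$ is irreducible with Galois group $\mathrm{Sym}_d$ for every $d\ge2$. Its roots thus involve $\mathrm{Alt}_d$. The next lemma is standard in substance.

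LEMMA 2.1. *Let $d\ge5$.*

(a) *No element of $\mathbf Q_{d-1}$ involves $\mathrm{Alt}_d$.*

(b) *Let $\varphi(\rho)$ be analytic near $0$ and algebraic over $\mathbf Q(\rho)$. If $\varphi(0)$ involves $\mathrm{Alt}_d$, then so does $\varphi(1/k)$ for infinitely many positive integers $k$.*

PROOF. (a) An element of $\mathbf Q_{d-1}$ is reached by finitely many adjunctions. At each one, adjoin all roots of all conjugates of the polynomial used. This gives a tower of Galois extensions of $\mathbf Q$. Each relative group is solvable or embeds in a power of $\mathrm{Sym}_{d-1}$. A simple subquotient of a group extension is a subquotient of the kernel or of the quotient, so $\mathrm{Alt}_d$ cannot occur.

(b) Let $P\in\mathbf Q[\rho,z]$ be irreducible with $P(\rho,\varphi(\rho))=0$. Then $P(0,z)$ is non-zero and has the root $\varphi(0)$. Let $G$ be the Galois group of $P$ over $\mathbf Q(\rho)$, and extend the valuation at $\rho=0$ to the splitting field. The residue field is Galois over $\mathbf Q$, and its group is a quotient of the decomposition subgroup of $G$.

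By Gauss's lemma $P$ is a product of linear factors over the valuation ring. Hence $P(0,z)$ splits in the residue field, and $\mathrm{Alt}_d$ is a subquotient of $G$. By Hilbert's irreducibility theorem (see Serre (1992), Chapter 3), $P(1/k,z)$ is irreducible with group $G$ for infinitely many positive integers $k$. ∎

Our second measure is the complexity, in the bit model, of two questions about a rational configuration.

(Q1) Does Slater's condition hold?

(Q2) Given $j$ and a rational $v\in L_j$, is $v\notin N_j$?

Given rational symmetric matrices $G_\alpha$, the *strict feasibility problem* asks whether some real combination $\sum\xi_\alpha G_\alpha$ is positive definite. The *semi-definite feasibility problem* asks whether some $G_0+\sum\xi_\alpha G_\alpha$ is psd, see Ramana (1997). Question (Q1) is an instance of the first. Question (Q2) is an instance of the second, since it asks for $x\in F$ with $\varepsilon_jx[v]\ge1$. All our reductions are polynomial time many-one reductions.

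## 3. Four subspaces

Let $p=q=2$. Form the real subspaces

$$U=L_1+\mathrm iL_2,\qquad U'=L_3+\mathrm iL_4$$

of $\mathbf C^m$. Let $\pi:\mathbf C^m\to\mathbf C^m/U'$ be the real linear quotient map, and define real linear maps on $U$ by

$$Au=\pi(u),\qquad Eu=\pi(\mathrm iu).\tag{3.1}$$

DEFINITION 3.1. Let $u_1,\dots,u_l$ lie in $U$ and put $u_0=0$. For real $\lambda$, these vectors form a $\lambda$-*chain* if $(A-\lambda E)u_j=Eu_{j-1}$ for each $j$. They form an $\infty$-*chain* if $Eu_j=Au_{j-1}$ for each $j$. Zero vectors are allowed. We let $M_\lambda$ be the real span of the middle terms of all $\lambda$-chains of odd length less than $4m$.

THEOREM 3.1. *For every configuration of type $(2,2)$,*

$$N_1+\mathrm iN_2=\sum_{\lambda\in\mathbf R\cup\{\infty\}}M_\lambda.\tag{3.2}$$

*Interchanging $U$ and $U'$ gives $N_3+\mathrm iN_4$.*

Halves of Jordan chains play a similar part in the theory of Riccati equations, Lancaster and Rodman (1995). The treatment of block (iii) below adapts the proof of the Kalman–Yakubovich–Popov lemma in Rantzer (1996).

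PROOF. Let $x\in F$ and set $h(v)=x[\operatorname{Re}v]+x[\operatorname{Im}v]$. Then $h(\zeta v)=|\zeta|^2h(v)$ for complex $\zeta$, and $h\ge0$ on $U'$. On $U$ we may write $h(u)=-\|Ru\|^2$ with $R$ real linear.

Take a $\lambda$-chain of length $2k-1$, and put $u(\tau)=\sum\tau^{j-1}u_j$ for real $\tau$. Let $\zeta(\tau)=1-\mathrm i(\lambda+\tau)$, or $\zeta(\tau)=\mathrm i-\tau$ if $\lambda=\infty$. The chain equations show that $\zeta(\tau)u(\tau)$ lies within $O(|\tau|^{2k-1})$ of $U'$ as $\tau\to0$. Hence

$$\|Ru(\tau)\|^2=O(|\tau|^{2k-1}).$$

This forces $Ru_1=\dots=Ru_k=0$. Since $x$ was arbitrary, $u_k\in N_1+\mathrm iN_2$. Thus the right side of (3.2) is contained in the left.

For the converse we use Kronecker's canonical form (Gantmacher (1959), Chapter XII). It splits the pair $(A,E)$ into a direct sum of

(i) blocks $\mathbf R^{n+1}\to\mathbf R^n$, $n\ge0$, in which $A$ deletes the first coordinate and $E$ deletes the last;

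(ii) square blocks $(\lambda I+J,I)$ with $\lambda$ real, or $(I,J)$, where $Je_1=0$ and $Je_j=e_{j-1}$;

(iii) one remaining block, on which $E$ and all $A-\lambda E$ with $\lambda$ real are injective.

Let $M$ be spanned by the domains of the blocks (i) and by the first $\lceil n/2\rceil$ basis vectors of each block (ii) of order $n$. In (i) the sequence $e_1,\dots,e_{n+1},0,0,\dots$ is a $0$-chain. In (ii) the sequence $e_1,\dots,e_n$ is a chain. Truncating these chains, and using $\dim U\le2m$, gives $M\subset\sum M_\lambda$.

We construct an alternating form $\omega$ on $\mathbf C^m/U'$ such that

$$\omega(Au,Eu)\ge0\ \text{ on }U,\quad\text{with equality exactly on }M.\tag{3.3}$$

It suffices to do so block by block. In (i) take $\omega=0$.

In (ii), write $u=(c_1,\dots,c_n)$ and $c_{n+1}=0$. Here $\omega(Au,Eu)=\pm\omega(Ju,u)$, so the available quadratic forms are the combinations of $c_{a+1}c_b-c_ac_{b+1}$ with $1\le a,b\le n$. For $\lceil n/2\rceil<k\le n$ we have $2k-n-1\ge1$, and so

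$$c_k^2=\sum_{l=0}^{n-k}(c_{k-l}c_{k+l}-c_{k-l-1}c_{k+l+1})$$

is available. Sum over these $k$.

In (iii), suppose that no available form is positive definite. Separation gives a non-zero matrix $KK^t$, with $K$ injective, which is orthogonal to all of them. This says that $(AK)(EK)^t=(EK)(AK)^t$. Since $EK$ is injective, it follows that $AK=EKB$ for some $B$, and then that $B$ is symmetric. A real eigenvector of $B$ now contradicts (iii). This proves (3.3).

Finally put $h(v)=-\omega(\pi v,\pi(\mathrm iv))$ on $\mathbf C^m$. Then $h(\mathrm iv)=h(v)$, $h=0$ on $U'$, and $h\le0$ on $U$. Define $x$ by $x[v]=h(v)$ for real $v$. It is nsd on $L_1,L_2$ and vanishes on $L_3,L_4$, so it is feasible. By (3.3), $v\in N_1$ implies $v\in M$, and $v\in N_2$ implies $\mathrm iv\in M$. Hence $N_1+\mathrm iN_2\subset M$. ∎

COROLLARY 3.1. *For configurations of type $(2,2)$:*

(a) *Slater's condition holds if and only if $\zeta U\cap U'=0$ for every non-zero complex $\zeta$;*

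(b) $\delta_{2,2}(m)\le2m$;

(c) (Q1) *and* (Q2) *can be decided in polynomial time.*

PROOF. (a) The condition says that blocks (i) and (ii) are absent, and it is symmetric in $U$ and $U'$.

(b) Let $\chi(\lambda)$ be a non-zero minor of largest order of the rational pencil $A-\lambda E$, with $\chi=1$ if the pencil is zero. Its degree is at most $2m$, and it vanishes at each finite $\lambda$ occurring in (ii). By the preceding proof, only $0$, $\infty$ and the real roots of $\chi$ are needed in (3.2). The chain equations are linear over $\mathbf Q(\lambda)$, or over $\mathbf Q$ when $\lambda=\infty$. Take real and imaginary parts.

(c) Factor $\chi$ by the algorithm of Lenstra, Lenstra and Lovász (1982), and count the real roots of each irreducible factor $\psi$. The chain equations over $\mathbf Q[z]/(\psi)$ form a rational linear system of polynomial size. So we can test whether each $M_\lambda$ is zero, which decides (Q1).

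For (Q2), let $M'$ be the sum of $M_0$, $M_\infty$ and the spaces $M_\lambda$ belonging to those factors $\psi$ whose roots are all real. Expand spanning vectors of these $M_\lambda$ in powers of $\lambda$. The coefficient vectors, together with bases of $M_0$ and $M_\infty$, give a rational spanning set of $M'$. It therefore suffices to show that every rational vector of $M$ lies in $M'$.

Over $\mathbf Q$, split the pencil into its singular parts, its infinite part, and primary parts on which $E=I$ and a power of some $\psi$ annihilates $A$. Definition 3.1 respects direct sums. The singular and infinite parts of $M$ lie in $M_0+M_\infty$. In a primary part, $M$ lies in the sum of the generalized eigenspaces for the real roots of $\psi$. The annihilating polynomial of a non-zero rational vector in this part is a power of $\psi$. Such a vector can thus belong to $M$ only if all roots of $\psi$ are real. ∎

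EXAMPLE 3.1. Let $\Delta$ be the companion matrix of $z^n-z-1$, $n\ge5$, and let $\theta$ be the unique positive root. In $\mathbf R^n\times\mathbf R^n$ take

$$L_1=\mathbf R^n\times0,\quad L_2=0\times\mathbf R^n,\quad L_3=\{(u,u)\},\quad L_4=\{(u,-\Delta u)\}.\tag{3.4}$$

In natural coordinates $A-\lambda E$ sends $(a,b)$ to $(a-\lambda b,\ b-\lambda\Delta a)$. The map $E$ is invertible. The determinant is $\det(I-\lambda^2\Delta)$, whose only real roots are the simple roots $\pm\theta^{-1/2}$. By Theorem 3.1, $N_1$ is the line through $(a,0)$, where $\Delta a=\theta a$. Any field over which this line is defined contains $\theta$. Lemma 2.1(a) gives

$$\delta_{2,2}(m)\ge\lfloor m/2\rfloor\qquad(m\ge10).\tag{3.5}$$

## 4. Five subspaces

DEFINITION 4.1. Let $X$ be an unknown symmetric matrix of order $r$. A *term* in $X$ is an expression $P^tXQ+Q^tXP$, where $P$ and $Q$ are given matrices of the same size with $r$ rows.

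Consider a sum of $s$ terms in unknowns $X=(X_1,\dots,X_k)$, all of order $r$:

$$G(X)=\sum_{j=1}^s\left(P_j^tX_{\iota(j)}Q_j+Q_j^tX_{\iota(j)}P_j\right).\tag{4.1}$$

By adding zero terms we may, and do, suppose that each unknown occurs at least three times. Put

$$\Gamma=\{X:G(X)\succeq0\},\qquad N_G=\bigcap_{X\in\Gamma}\mathcal N(G(X)).$$

THEOREM 4.1. *There is a configuration of type $(2,3)$ in $\mathbf R^{4rs}$ with the following properties.*

(a) *$\Gamma$ is the image of $F$ under a linear map, which is injective on $F-F$ when $r=1$.*

(b) *$N_G$ is the preimage of $N_5$ under a linear map into $L_5$.*

*If $G$ is rational, the configuration and both maps are rational and are computable in polynomial time.*

PROOF. Take $L_1,\dots,L_4$ as in (3.4), with $n=2rs$ and $\Delta=\operatorname{diag}(I_{2r},2I_{2r},\dots,sI_{2r})$. Write

$$x=\begin{pmatrix}x_1&B\\B^t&x_2\end{pmatrix}.$$

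The first four constraints say that $x_1,x_2$ are nsd and that

$$y_3=x_1+x_2+B+B^t,\qquad y_4=x_1+\Delta x_2\Delta-B\Delta-\Delta B^t$$

are psd. Now

$$\operatorname{tr}\Delta y_3+\operatorname{tr}y_4=\operatorname{tr}(I+\Delta)x_1+\operatorname{tr}(\Delta+\Delta^2)x_2.$$

The left side is non-negative and the right side is non-positive, so $x_1,x_2,y_3,y_4$ all vanish. The four constraints therefore hold exactly when $x_1=x_2=0$ and $B$ is skew and commutes with $\Delta$. That is,

$$B=\operatorname{diag}(B_1,\dots,B_s),\qquad B_j=\begin{pmatrix}C_j&W_j\\-W_j^t&C_j'\end{pmatrix},$$

where $C_j,C_j'$ are skew of order $r$ and $W_j$ is arbitrary.

Let $j\mapsto j'$ be a permutation whose cycles are the fibres of $\iota$. For $\eta=(\eta_1,\dots,\eta_s)$ in $(\mathbf R^r)^s$ define $D(\xi,\eta)=(u,w)$ by

$$u_j=(P_j\xi,\ \eta_j+\eta_{j'}),\qquad w_j=(\eta_{j'}-\eta_j,\ Q_j\xi).$$

Let $L_5=\mathcal R(D)$. For $x$ as above,

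$$\tfrac12x[D(\xi,\eta)]=\sum_j\xi^tP_j^tW_jQ_j\xi+\beta(\xi,\eta)+\sum_j\left(W_j[\eta_j]-W_j[\eta_{j'}]+\eta_j^t(W_j-W_j^t)\eta_{j'}\right),\tag{4.2}$$

where $\beta$ is bilinear and vanishes when all $C_j,C_j'$ are zero.

Suppose that (4.2) is psd. Its last sum is a quadratic form in $\eta$ of trace zero, so it vanishes. Hence $\beta=0$ too. Every cycle has length at least three, so the pairs $\{j,j'\}$ are distinct. The off-diagonal blocks of the last sum give $W_j=W_j^t$, and its diagonal blocks then give $W_j=W_{j'}$. Thus $W_j=X_{\iota(j)}$ for symmetric matrices $X_\alpha$, and

$$x[D(\xi,\eta)]=G(X)[\xi].\tag{4.3}$$

In particular $X\in\Gamma$. Conversely, each $X\in\Gamma$ arises from a feasible $x$, on taking $C_j=C_j'=0$. When $r=1$ these skew blocks are necessarily zero. This proves (a). By (4.3), $\xi\in N_G$ exactly when $D(\xi,0)\in N_5$, which is (b). ∎

COROLLARY 4.1. *Every spectrahedral cone $\{\xi:\sum\xi_\alpha G_\alpha\succeq0\}$ is linearly isomorphic to a feasible set of type $(2,3)$. The semi-definite feasibility problem reduces to* (Q2) *for this type.*

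PROOF. Take $r=1$ and use one term for each entry of $G_\alpha$ on or above the diagonal. For the second claim apply the theorem to $G(\tau,\xi)=(\tau)\oplus(\tau G_0+\sum\xi_\alpha G_\alpha)$. The given inequality is feasible exactly when the first coordinate vector is not in $N_G$. ∎

Slater's condition always fails in this construction. Question (Q1) needs a different one.

THEOREM 4.2. *The strict feasibility problem reduces to* (Q1) *for type $(2,3)$.*

PROOF. Let the $G_\alpha$ have order $n$, and scale each so that the absolute values of its entries sum to at most $1$. By separation, strict feasibility fails exactly when there is a matrix $Y$ with

$$Y\succeq0,\qquad\operatorname{tr}Y=1,\qquad\operatorname{tr}G_\alpha Y=0\ \text{ for all }\alpha.\tag{4.4}$$

We first rewrite (4.4). Let $H$ be the Gram matrix of unknown vectors $e,f,y_a,z_{ab}$, $1\le a,b\le n$. Fix a rational $\epsilon\in(0,1)$, to be chosen below. For linear combinations $u,w,z$ of these vectors, let $[u,w,z]$ denote the equation

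$$\langle f,u\rangle+\epsilon\left(\langle u,w\rangle-\langle e,z\rangle\right)=0.$$

Impose $[u,0,0]$ for $u=e,y_a,z_{ab}$, together with

$$[\epsilon f,0,e],\quad[y_a,y_b,z_{ab}],\quad[z_{ab},z_{ab},e],\quad\Big[0,0,e-\sum_az_{aa}\Big],\quad\Big[0,0,\sum_{a,b}(G_\alpha)_{ab}z_{ab}\Big].$$

Let $s$ be the number of equations. With $Y_{ab}=\langle y_a,y_b\rangle$, they say that $f$ is orthogonal to the other vectors, and that

$$\|f\|=\|z_{ab}\|=\|e\|,\quad Y_{ab}=\langle e,z_{ab}\rangle,\quad\operatorname{tr}Y=\|e\|^2,\quad\operatorname{tr}G_\alpha Y=0.$$

If $e=0$ then $H=0$. Also, (4.4) implies $|Y_{ab}|\le1$. So there is a psd solution $H\ne0$ exactly when (4.4) is solvable.

The equation $[u,w,z]$ says that the $2\times2$ matrix of inner products between the pairs

$$(e+\epsilon u,\ f+\epsilon w+\epsilon^2z)\qquad\text{and}\qquad(e,\ f+\epsilon w)\tag{4.5}$$

is symmetric. For the $j$th equation, let $P_j$ and $Q_j$ be the two-rowed coefficient matrices of these pairs. The equation then says that $P_jHQ_j^t$ is symmetric. Stack the matrices $jP_j$ to form $P$, stack the $Q_j$ to form $Q$, and put $\Lambda=\operatorname{diag}(j^2I_2)_{j\le s}$. Let $L_1,L_2$ be the two factors of $\mathbf R^{2s}\times\mathbf R^{2s}$, and let

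$$L_3=\mathcal R\binom II,\qquad L_4=\mathcal R\binom\Lambda I,\qquad L_5=\mathcal R\binom{-P}Q.$$

By separation, Slater's condition fails exactly when $s_1+s_2=s_3+s_4+s_5$ for psd matrices $s_j$, not all zero, with $\mathcal R(s_j)\subset L_j$. Equivalently, some such sum $s_3+s_4+s_5$ is non-zero and block diagonal. Vanishing of its off-diagonal block reads

$$H_3+\Lambda H_4=PHQ^t,\qquad H_3,H_4,H\succeq0.\tag{4.6}$$

Suppose that Slater's condition fails. Then $H\neq0$, since otherwise taking traces would give $H_3=H_4=0$. The diagonal $2\times2$ blocks on the left of (4.6) are symmetric. So $H$ satisfies the $s$ equations, and (4.4) is solvable.

Conversely, let $H$ solve the $s$ equations with $\|e\|=1$. All the vectors $u,w,z$ in (4.5) have norm at most $n+1$. Hence the $(j,k)$ block of $PHQ^t$ is $jI_2+R_{jk}$, where $R_{jj}$ is symmetric and $\|R\|$ is at most $\epsilon$ times a fixed polynomial in $n,s$. Put

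$$R'_{jj}=0,\qquad R'_{jk}=\frac{R_{jk}-R_{kj}^t}{j^2-k^2}\quad(j\ne k).$$

Both $R'$ and $R-\Lambda R'$ are symmetric, and the equation in (4.6) holds with

$$H_3=\Big(\frac{jk}{j+k}I_2\Big)_{j,k}+R-\Lambda R',\qquad H_4=\Big(\frac1{j+k}I_2\Big)_{j,k}+R'.$$

The two leading matrices are positive definite, because $1/(j+k)=\int_0^1\tau^{j+k-1}d\tau$. They are rational and of polynomial size, so their least eigenvalues are at least $2^{-\operatorname{poly}(s)}$. Thus an $\epsilon$ with polynomially many digits, depending only on $n$ and $s$, makes $H_3$ and $H_4$ positive definite. Slater's condition then fails. ∎

## 5. A minimal cone of high degree

Repeated squaring with $m$ scalar unknowns suggests degrees near $2^m$. To reach $2^{cm^2}$ we carry out $n^2$ squarings with a bounded number of matrix unknowns of order $O(n)$. The weights in (5.1) below are a cyclic variant of those with which Strassen (1987) degenerated a matrix product into independent scalar products.

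LEMMA 5.1. *Let $n\ge2$, $d=2^{n^2}$ and $r=4n$. There are four rational equations $\mathcal A_l(Z)=C_l$ between symmetric matrices of order $r$, each $\mathcal A_l$ being a sum of at most six terms, and a psd solution $Z^*$ of order $r$, such that*

(a) *$\mathcal N(Z^*)$ is not defined over $\mathbf Q_{d-1}$;*

(b) *if $H$ is symmetric, $\mathcal A_l(H)=0$ for all $l$, and $H[v]=0$ on $\mathcal N(Z^*)$, then $H=0$.*

PROOF. Index $n\times n$ matrices by $0,\dots,n-1$. With a parameter $\rho$, define

$$(a*b)_{ij}=\sum_{\nu=0}^1\sum_{k=0}^{n-1}\rho^{(i+j-k-\nu n)^2}a_{ki}b_{kj}.\tag{5.1}$$

This is polynomial in $\rho$. At $\rho=0$ it equals $a_{ki}b_{kj}$, where $k\equiv i+j\pmod n$.

List the entries of $a$ row by row as $\xi_0,\dots,\xi_{n^2-1}$. Let $\sigma(a)$ be the matrix whose list is $\xi_1,\dots,\xi_{n^2-1},\xi_0+1$. With $\mathbf 1$ the matrix of ones, consider the square system

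$$a*\mathbf 1=\mathbf 1*b,\qquad a*b=\sigma(a)*\mathbf 1.\tag{5.2}$$

At $\rho=0$ the first equation determines $b$ as a rearrangement of $a$. The second becomes

$$\xi_{l+1}=\xi_l^2\quad(l<n^2-1),\qquad\xi_{n^2-1}^2=\xi_0+1.$$

This has the solution $\xi_l=\theta^{2^l}$, where $\theta>1$ and $\theta^d=\theta+1$. The linearized equations express every variation through $\dot\xi_0$, and give $(d\theta^{d-1}-1)\dot\xi_0=0$. So the Jacobian is non-singular.

The solution therefore continues to a real analytic family of non-singular solutions for small $\rho$. As a non-singular solution of a square polynomial system, this family is algebraic over $\mathbf Q(\rho)$. By Lemma 2.1 we may fix a rational $\rho>0$ and a real non-singular solution of (5.2) with

$$a_{00}\notin\mathbf Q_{d-1}.\tag{5.3}$$

We next express (5.2) by ordinary matrix products. Put $\hat a_{ij}=\rho^{-2ij}a_{ij}$, and similarly for other matrices. Expanding the exponent in (5.1) gives

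$$\widehat{a*b}=\sum_{\nu=0}^1A_\nu\hat a^tB_\nu\hat bA_\nu,\qquad A_\nu=\operatorname{diag}\big(\rho^{i^2-2\nu ni}\big),\quad B_\nu=\operatorname{diag}\big(\rho^{(k+\nu n)^2}\big).\tag{5.4}$$

For $i<n-1$ the $(k,i)$ entry of $\widehat{\sigma(a)}$ is $\rho^{2k}\hat a_{k,i+1}$. Its last column is an affine function of the first column of $\hat a$. Hence, for rational matrices $K_j$,

$$\widehat{\sigma(a)}=K_1\hat aK_2+K_3\hat aK_4+K_5.\tag{5.5}$$

Use the unknown $V=(V_1,V_2,V_3)=(\hat a,B_0\hat b,B_1\hat b)$, with the additional equation $B_0^{-1}V_2=B_1^{-1}V_3$. Our solution becomes a non-singular solution $V^*$ of the enlarged system. Put $Z(V)=(I,V)^t(I,V)$, with $n\times n$ blocks $Z_{\alpha\beta}$, $0\le\alpha,\beta\le3$.

By (5.4) and (5.5), each of our three matrix equations sets a sum of at most six expressions $KZ_{\alpha\beta}K'$ equal to a constant. All coefficients are rational. Add $Z_{00}=I$ as a fourth equation. Place each equation in an off-diagonal block of a matrix of order $r$ and add the transpose. This gives equations $\mathcal A_l(Z)=C_l$ of the required form, solved by $Z^*=Z(V^*)$.

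The null space of $Z^*$ is the range of $\binom{-V^*}{I}$. A field over which it is defined contains the entries of $V^*$, among them $\hat a_{00}=a_{00}$. So (a) follows from (5.3).

If $H$ is as in (b), then $H_{00}=0$. Since $H$ vanishes as a form on $\mathcal N(Z^*)$, it has the shape

$$H=\begin{pmatrix}0&\dot V\\\dot V^t&V^{*t}\dot V+\dot V^tV^*\end{pmatrix}.$$

This is the derivative of $Z(V)$ at $V^*$ in the direction $\dot V$. Non-singularity gives $\dot V=0$. ∎

We now make $Z^*$ the only solution of a rational system of convex constraints. The first step uses the local exactness of semi-definite relaxations, as in Cifuentes, Agarwal, Parrilo and Thomas (2022).

THEOREM 5.1. *There is an absolute constant $\gamma$ with the following property. For each $n\ge2$, some rational configuration of type $(2,3)$ in dimension at most $\gamma n$ has $N_5$ not defined over $\mathbf Q_{d-1}$, where $d=2^{n^2}$.*

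PROOF. Take the data of Lemma 5.1 and put $\mathcal K=\mathcal N(Z^*)$. Let $\mathcal A_l'$ be the adjoint of $\mathcal A_l$. It is again a sum of at most six terms.

Taking orthogonal complements in part (b) shows that every symmetric matrix has the form $\sum\mathcal A_l'(Y_l)+W$, with $Y_l,W$ symmetric and $\mathcal R(W)\subset\mathcal K$. A linear surjection is open. So there is a *rational* matrix

$$C=\sum_l\mathcal A_l'(Y_l^*)+W^*,\qquad W^*\succeq0,\quad\mathcal R(W^*)=\mathcal K.$$

Consider the rational system

$$Z\succeq0,\quad\mathcal A_l(Z)=C_l,\quad C-\sum_l\mathcal A_l'(Y_l)\succeq0,\quad\sum_l\operatorname{tr}C_lY_l-\operatorname{tr}CZ\ge0.\tag{5.6}$$

It is solved by $(Z^*,Y^*)$. Any solution satisfies

$$\operatorname{tr}CZ\le\sum_l\operatorname{tr}C_lY_l\le\operatorname{tr}CZ^*,$$

and therefore $\operatorname{tr}W^*Z=\operatorname{tr}C(Z-Z^*)\le0$. So $Z$ annihilates $\mathcal K$. Lemma 5.1(b), applied to $Z-Z^*$, gives $Z=Z^*$.

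It remains to put (5.6) in the form (4.1) with boundedly many terms. Let $O_1$ be the cyclic permutation matrix of order $r$, let $O_2=\operatorname{diag}(-1,1,\dots,1)$, and put $\partial_\mu X=X-O_\mu^tXO_\mu$. Only scalar matrices commute with both $O_1$ and $O_2$. By orthogonal complements, the matrices $\partial_1X_1+\partial_2X_2$, with $X_1,X_2$ symmetric, are exactly the symmetric matrices of trace zero. The last inequality in (5.6) may thus be replaced by

$$\sum_l(C_lY_l+Y_lC_l)-(CZ+ZC)+\partial_1X_1+\partial_2X_2\succeq0.$$

Introduce one more unknown $X_0$, subject to $X_0\succeq0$ and $\partial_1X_0=\partial_2X_0=0$. These constraints say that $X_0=\tau I$ with $\tau\ge0$. Replace each constant summand $K$ by $\frac12(KX_0+X_0K)$. Write each equation as two inequalities, and let $G$ be the direct sum of all the inequalities. Then $G$ has the form (4.1), with $r=4n$ and with $s$ bounded independently of $n$.

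The convex cone $\Gamma$ contains points with $\tau>0$, so these points are dense in it. At each of them $Z=\tau Z^*$, and hence this holds throughout $\Gamma$. The intersection of $N_G$ with the coordinate subspace of the block $Z$ is therefore $\mathcal K$.

By Theorem 4.1(b), $\mathcal K$ is the preimage of $N_5$ under a rational linear map, for a rational configuration in dimension $16sn$. Lemma 5.1(a) completes the proof. ∎

## 6. The classification

For the upper bound we use the following consequence of the sampling algorithm in Basu, Pollack and Roy (2006), Chapters 12 and 13. If a rational polynomial of degree at most four in $k$ variables has a real zero, then it has one whose coordinates generate a number field of degree $2^{O(k)}$.

THEOREM 6.1. *Fix $p$ and $q$.*

(a) *If $\min(p,q)\le1$, then the minimal cone is given by Proposition 2.1, and $\delta_{p,q}(m)=1$.*

(b) *If $p=q=2$, then the minimal cone is given by Theorem 3.1, and*

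$$\lfloor m/2\rfloor\le\delta_{2,2}(m)\le2m\qquad(m\ge10).$$

(c) *In all other cases there are positive constants $c,c'$ such that, for all large $m$,*

$$2^{cm^2}\le\delta_{p,q}(m)\le2^{c'm^2}.$$

*Moreover, every spectrahedral cone is linearly isomorphic to a feasible set of type $(p,q)$.*

*In cases* (a) *and* (b), *both* (Q1) *and* (Q2) *can be decided in polynomial time. In case* (c) *they are polynomially equivalent to the strict and the semi-definite feasibility problems respectively.*

PROOF. The assertions about (a) and (b) follow from Proposition 2.1, Theorem 3.1, Corollary 3.1 and (3.5).

In case (c) we may suppose that $p\ge2$ and $q\ge3$. A configuration of type $(2,3)$ becomes one of type $(p,q)$ on adding zero subspaces. Corollary 4.1 and Theorem 4.2 then give the isomorphisms and the reductions. The reverse reductions were noted in section two. Theorem 5.1, with $n=\lfloor m/\gamma\rfloor$, gives the lower bound.

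For the upper bound put $r_j=\dim L_j-\dim N_j$. Consider the rational quadratic equations

$$\varepsilon_jD_j^txD_j=W_jW_j^t,\qquad W_j'W_j=I_{r_j}\qquad(1\le j\le p+q),$$

in which $x,W_j,W_j'$ are unknown and $W_j$ has $r_j$ columns. There are $O(m^2)$ scalar unknowns, and the matrix $\hat x$ of section two supplies a real solution. Applying the quoted result to the sum of the squared residuals gives a solution in a real number field of degree $2^{O(m^2)}$.

The matrix $x$ of this solution is feasible and has rank $r_j$ on $L_j$. Its zero set on $L_j$ contains $N_j$ and has the same dimension, so it equals $N_j$. Each $N_j$ is thus defined over that field. ∎

REMARK 6.1. (i) A matrix which is to be nsd on one subspace, psd on a second and zero as a form on a third is subject to constraints of type $(2,2)$. Theorem 3.1 therefore gives its minimal cone, whatever the relative position of the three subspaces.

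(ii) The lower bound in (c) needs no hypothesis from complexity theory. It concerns exact descriptions of $S^f$ and is stated in terms of the dimension $m$. We have not bounded the number of digits in the data of Theorem 5.1.
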